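# The Training-Inference Trade-off for Goal-Conditioned Models in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal-conditioned model acts incoherently, and re-training it on its own output repairs this. With deterministic dynamics, many rounds of re-training can be replaced by one conditioning at a lower temperature. We determine what replaces them when the dynamics are stochastic. We consider all schemes that fit $R$ exact conditional models in turn, spend $S$ calls to the environment and to earlier models on each training example, and spend $K$ calls on each action at inference. For long actions of $\ell$ bits, the horizon that such schemes can solve is, to leading order,
$$R\,\frac{\log S}{\log \ell}+\frac{\log K}{\ell}.$$
Below this horizon, one scheme is near-optimal in every environment. Above it, every scheme almost always loses in some environment that can be won with certainty. For one-bit actions we determine the trade-off up to a logarithmic factor. In particular, with polynomial budgets, $k$ rounds of re-training cannot be compressed into $o(k/\log^2k)$ rounds. The lower bounds are unconditional, and rest on a switching lemma for exact conditioning.

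## 1 INTRODUCTION

One way to obtain an agent is to fit a generative model of behaviour and condition it on success. Karwowski and Douglas (2025) analyse why the resulting policy is *incoherent*: it evaluates an action as though the prior, rather than the policy itself, would take the later ones. Perfect prediction does not help, but re-training the model on its own output does.

For deterministic dynamics, they show that $k$ rounds of re-training equal one conditioning at inverse temperature $k$, and also about $\log k$ rounds of folding the posterior into the reward. They read this as a trade-off between training and inference. The identities fail for stochastic dynamics, which they leave as an open direction. Since other shortcuts might exist, we ask:

> *(1) How many rounds does a stochastic environment require, if the training data may be produced in any way at all?*

> *(2) How much search, during training or at inference, replaces one round?*

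The following example shows what is at stake.

**Example 1.1 (Mountain weather).** A runner picks one of $m=2^\ell$ trails, and the weather is then drawn. One trail is always passable. Each other trail is passable in a fraction $q$ of weathers, where $1/m\ll q\le 1/2$.

A uniform prior conditioned on success picks the right trail with probability $1/(1+(m-1)q)$, because most successes are lucky. Conditioning on success in $n$ independent weathers gives $1/(1+(m-1)q^n)$, which is close to one for $n=2\ell$. So one conditioning with $O(\ell)$ calls does the work of an inference-time search over $2^\ell$ trails.

Now let $T$ such junctions follow one another. We could condition on a tree of weathers with about $\ell^L$ leaves, solve the last $L$ junctions, re-train, and repeat. We could also search through $j$ junctions at inference, using about $2^{j\ell}$ calls. Our main result is that, to leading order, no other use of these resources does better.

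### 1.1 Contributions and outline

After related work in Section 2 and preliminaries in Section 3, Section 4 defines a general *re-training scheme*. It covers re-conditioning, changes of temperature, reward folding, hindsight relabelling and expert iteration. Each model is an exact conditional distribution, so neither sampling error nor the rarity of success is an obstacle. Section 5 contains the results.

- Theorem 5.1 gives a scheme that is near-optimal in every environment up to the horizon stated in the abstract.
- Theorem 5.2, the main result, shows that beyond this horizon every scheme has return at most $\varepsilon$ in some environment of optimal return $1$.
- The two bounds have the same leading constants when actions are long (Corollary 5.3). They agree up to a logarithmic factor for one-bit actions (Corollary 5.4).
- Beyond this horizon, coherent policies cannot be approximated (Corollary 5.5). The deterministic shortcuts have no stochastic analogue (Corollary 5.6).

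Section 6 states the lemmas behind the lower bound, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2 RELATED WORK

**Iterated conditioning** on success converges to an optimal policy under full support (Štrupl et al., 2022; Douglas et al., 2024). Russo (2026) identifies one step as a trust-region update, and Brun and Sun (2026) prove convergence rates. That conditioning mistakes luck for skill is well known (Paster et al., 2022). These works study particular updates, whereas our lower bound ranges over all ways of generating the data.

**Sampled look-ahead** underlies our upper bound. It combines sparse sampling (Kearns et al., 2002), fixed random scenarios (Ng and Jordan, 2000), and the round reduction of Babai and Moran (1988). We claim little novelty for this direction.

**Reductions to supervised learning** are limited by the cryptographic separations of Golowich et al. (2024) and Rohatgi and Foster (2025), which concern exploration. In our model exploration is free, and we make no computational assumption.

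**Games against nature** (Papadimitriou, 1985) are the setting of the closest earlier results. Aiello, Goldwasser and Håstad (1990) show that, relative to an oracle, Arthur–Merlin games with $f$ messages cannot be simulated with $o(f)$ alternations. We follow their plan of simplifying a computation layer by layer while removing levels of a game tree. Mantri (2026) proves a switching theorem for a different recursive problem, by deleting terms that are rarely the first one satisfied. Each level there divides the width by a polynomial factor. Our Lemma 6.3 has the same form, with a different proof and a factor that matches the upper bound.

One conditioning can be approximated by bounded-depth circuits (Stockmeyer, 1983; Jerrum et al., 1986), but this does not directly give our result. Each later round can magnify the relative error by a factor $2S$, and the simulation loses the leading constant. We therefore treat exact conditioning directly.

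**Switching lemmas** originate with Håstad (1986). We use the encoding method of Razborov (1995), random projections as in Håstad et al. (2017), and conical juntas as in Göös et al. (2016). Reducing width in mild steps follows Lovett et al. (2020) and Alweiss et al. (2021). Sampling by a race of exponential clocks is the Gumbel-max trick (see Maddison et al., 2014).

## 3 PRELIMINARIES

Logarithms are in base two. Let $A=\{0,1\}^\ell$ and $m=2^\ell$. In each of $T$ turns, the agent picks an action $a\in A$, and nature then draws a uniform move $\omega\in A$. A *state* at depth $d$ is a history $s\in(A\times A)^d$. Its children are written $sa\omega$, and the initial state is $\emptyset$.

An *environment* is a reward function $\theta:(A\times A)^T\to\{0,1\}$. It is *deterministic* if $\theta$ ignores nature's moves. Any finite-horizon MDP with a binary outcome, simulated with $\ell$ observed random bits per step, has this form.

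For a policy $\pi$, let $V^\pi(s)$ and $Q^\pi(s,a)$ be the probabilities of success. The soft value functions of Karwowski and Douglas (2025) are their logarithms. The return is $J(\pi)=V^\pi(\emptyset)$, and stars denote optimal values. The re-training operator is
$$\mathcal G(\pi)(a|s)=\pi(a|s)\,Q^\pi(s,a)/V^\pi(s),$$
taken to be uniform where $V^\pi(s)=0$. We write $\pi^{\mathcal G}_k$ for its $k$-th iterate from the uniform policy. A policy is *$\delta$-coherent* if $\pi(a|s)\propto Q^\pi(s,a)^{1/\delta}$ at every state where $Q^\pi(s,\cdot)\not\equiv0$.

## 4 THE THEORY OF RE-TRAINING SCHEMES

Fix a context length $b\ge1$. A *model* $\mu$ maps a prompt $x\in\{0,1\}^b$ to a random answer in $\{0,1\}^b\cup\{\bot\}$. A *program* is a randomised procedure with unlimited computation, which learns about $\theta$ only through adaptive *calls*. A call either reads the reward of a trajectory of the program's choice, or draws a fresh answer from a model on a prompt of its choice.

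**Definition 4.1 (Exact conditioning).** A *training program* $\Gamma$ takes a prompt $x$, and either rejects or outputs some $z\in\{0,1\}^b$. The model fitted to it is
$$\mu(z|x)=\mathbb P\big(\Gamma(x)\text{ outputs }z\ \big|\ \Gamma(x)\text{ does not reject}\big).$$
If $\Gamma(x)$ rejects with probability one, the model answers $\bot$.

This is what a perfect learner obtains from unlimited accepted examples.

**Definition 4.2 (Scheme).** For $S,K\ge1$, an *$(R,S,K)$-scheme* consists of training programs $\Gamma_1,\dots,\Gamma_R$ and an inference program. The program $\Gamma_r$ makes at most $S$ calls to $\theta,\mu_1,\dots,\mu_{r-1}$, and $\mu_r$ is fitted to it. The inference program maps a state to an action with at most $K$ calls to $\theta,\mu_1,\dots,\mu_R$. It defines the policy of the scheme.

Familiar methods fit this definition.

- For $\mathcal G$, roll out the previous model from the prompted state, reject failures, and output the first action. So $\pi_k^{\mathcal G}$ is the policy of a $(k,T+1,1)$-scheme with $b=O(T\ell)$.
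- A temperature or a shaped reward is a probability of rejection.
- To fold $\log\mu(a|s)$ into the reward, draw a fresh answer and reject unless it equals $a$.
- For hindsight relabelling, put a goal in the prompt and reject the rollouts that miss it.
- A critic is a model that predicts the reward. Best-of-$n$ sampling and tree search are programs.

Two elementary facts serve as baselines.

**Proposition 4.3 (Deterministic dynamics).** For $b=O(T\ell)$, some $(1,1,1)$-scheme is optimal in every deterministic environment.

**Proposition 4.4 (Plain re-training).** If $J^*=1$, then $J(\pi_k^{\mathcal G})\ge2^{-T\ell/k}$.

## 5 THE TRAINING-INFERENCE TRADE-OFF

Throughout, $0<\varepsilon\le1/2$.

**Theorem 5.1 (What a budget achieves).** Let $n=\min\{2^\ell,\lceil54\ell T^5/\varepsilon^3\rceil\}$, and suppose that
$$T\le R\left\lfloor\frac{\log S}{\log n}\right\rfloor+\left\lfloor\frac{\log K}{\ell+\log n}\right\rfloor.$$
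Then some $(R,S,K)$-scheme with $b=O(Tn\ell)$ has return at least $J^*-\varepsilon$ in every environment.

**Theorem 5.2 (What no scheme achieves).** Let $N=bT\ell/\varepsilon$ and $c=\lfloor\ell/(16\log N)\rfloor$. Suppose that $c\ge4$ and
$$T\ge R\left(\frac{\log(26NS)}{\log(c/2)}+2\right)+\frac{\log(52NK)}{\ell}+2.\tag{1}$$
Then every $(R,S,K)$-scheme has return at most $\varepsilon$ in some environment with $J^*=1$. This holds even if all its actions after the first are replaced by optimal ones.

### 5.1 The exchange rate and corollaries

When actions are long, both $n$ and $c$ are $\ell^{1+o(1)}$, and the two theorems meet.

**Corollary 5.3 (Exchange rate).** Fix $\varepsilon<1/2$ and $\gamma>0$. Let $\ell\to\infty$ with $T=\ell^{o(1)}$, $R\ge1$, $\log S/\log\ell\to\infty$ and $\ell^3\le b\le\ell^{O(1)}$. Put
$$\Lambda=R\,\frac{\log S}{\log\ell}+\frac{\log K}{\ell}.$$
For large $\ell$:

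1. If $T\le(1-\gamma)\Lambda$, some $(R,S,K)$-scheme is $\varepsilon$-optimal in every environment.
2. If $T\ge(1+\gamma)\Lambda$, every $(R,S,K)$-scheme has return at most $\varepsilon$ in some environment with $J^*=1$.

This answers Question (2). To leading order, halving the number of rounds squares the search needed per example. One round is worth a factor $S^{\ell/\log\ell}$ in the inference budget.

Theorem 5.2 also answers Question (1). If $T,S,b\le\ell^{O(1)}$, then $\Omega(T)-O(1)$ rounds are needed, even with $K=2^{T\ell/2}$.

Since the theorem only needs actions of logarithmic length, it extends to single bits.

**Corollary 5.4 (One-bit actions).** Let $\ell=1$ and $N=bT/\varepsilon$. An $\varepsilon$-optimal scheme with context $O(T)$ exists if $T\le R\lfloor\log S\rfloor+\lfloor\frac12\log K\rfloor$. Conversely, any scheme with return above $\varepsilon$ whenever $J^*=1$ satisfies
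$$T\le O\big((R+1)\log N\cdot\log(NS)\big)+2\log K.$$

Thus, for fixed $\varepsilon$, polynomial context and $K\le2^{T/4}$, a scheme with $R\ge1$ rounds needs $S\ge2^{\Omega(T/(R\log T))}/\mathrm{poly}(T)$, and $S=2^{\lceil T/R\rceil}$ is enough.

**Corollary 5.5 (Incoherence persists).** Assume the hypotheses of Theorem 5.2. For every $(R,S,K)$-scheme there is an environment in which its trajectory distribution is at total variation distance at least $1/2-\varepsilon$ from that of every $\delta$-coherent policy with $\delta\le1/(T\ell)$.

**Corollary 5.6 (No shortcut through re-training).** Let $\ell=1$, $T=k$ and $S,K,b\le k^{O(1)}$. A scheme whose trajectory distribution is within total variation distance $1/4$ of that of $\pi_k^{\mathcal G}$ in every environment has $R=\Omega(k/\log^2k)$.

By Proposition 4.4 and Corollary 5.4, plain re-training is therefore nearly the best method in this setting. For one-bit actions, $J^*=1$ and fixed $\varepsilon$, its worst-case number of rounds is within a factor $O(\log^2T)$ of that of any scheme with polynomial budgets.

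## 6 CONDITIONING AND LUCK

The hard environment nests Example 1.1 inside itself.

**Definition 6.1 (Planted environment).** Each non-terminal state $s$ has a uniform *correct action* $\alpha(s)$. Each non-initial state $u$ is *lucky*, written $\xi(u)=1$, with probability $q$. All these choices are independent. The *status* of a state is defined by $y(\emptyset)=1$ and
$$y(sa\omega)=\xi(sa\omega)\vee\big(y(s)\wedge[a=\alpha(s)]\big).$$
The reward of a terminal state is its status.

Playing correct actions always wins, so $J^*=1$. We show that a round of training uncovers the statuses of only about $\log S/\log\ell$ further levels.

**Definition 6.2 (Projection).** The values of $\alpha$ at depths $d,\dots,d+L-1$ and of $\xi$ at depths $d+1,\dots,d+L$ form an *$L$-level projection* $\rho$. It maps any status vector $y$ at depth $d$ to a status vector $\rho(y)$ at depth $d+L$.

A *block* is the subtree below a state at depth $d$, which is its *root*. A non-root state of a block is *active* if, on the path to it from the root, all actions are correct and no state after the root is lucky.

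Active states copy the status of their root. The statuses of the other non-root states are determined by $\rho$.

A *term* is a conjunction of literals, and its *width* is their number. A literal is active if its state is. A *conical junta* of degree at most $w$ is a sum $f=\sum_\tau\lambda_\tau\tau$ of terms of width at most $w$, with $\lambda_\tau>0$. Degrees add under products and do not increase under projection. A decision tree of depth $w$ with non-negative leaves is a conical junta of degree at most $w$.

A conditional probability will be approximated by a ratio of conical juntas. The first lemma reduces their degree.

**Lemma 6.3 (Shrinkage).** Let $c\ge1$ and $m^{1/c}\ge72/q$. Fix $y$ at depth $d$, and a conical junta $f$ of degree at most $w$ at depth $d+1$. For a random one-level projection $\rho$, let $f^{>}$ consist of the terms of $f$ that have active literals in more than $2w/c$ blocks. Then, with $0/0=0$,
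$$\mathbb E_\rho\left[\frac{f^{>}(\rho(y))}{f(\rho(y))}\right]\le2^{-w}.$$

The next two lemmas remove the denominator. In both, $c,t,L$ are positive integers with $(c+1)^L>t$ and $m^{1/c}\ge72tL/q$, and $\rho$ is a random $L$-level projection.

**Lemma 6.4 (Switching).** Fix an ordered list of terms of width at most $t$. With probability at least $1-2^{-t}$, some decision tree in $y$ of depth at most $t$ finds the first term satisfied by $\rho(y)$, or reports that there is none.

**Lemma 6.5 (Normalisation).** Let $f$ be a conical junta of degree at most $t$. There are conical juntas $h,h^0$ of degree at most $t$ and a number $\beta\in[0,1]$, all determined by $f$ and $\rho$, such that $\mathbb E\beta\le2^{-t}$ and, for every $y$:

1. If $f(\rho(y))>0$, then $1-\sqrt{2\beta}\le h(y)f(\rho(y))\le1$ and $h^0(y)=0$.
2. If $f(\rho(y))=0$, then $h(y)=0$ and $h^0(y)=1-\beta$.

The last lemma treats inference, where there is no conditioning. A level is now worth a factor $m$ instead of $c$, which explains the two rates in $\Lambda$.

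**Lemma 6.6 (The first action).** Let $(g_a)_{a\in A}$ be fixed conical juntas of degree at most $w$ at depth $d$, with $\sum_ag_a\le1$ everywhere. If $m^{d-1}\ge2w$, then $\mathbb E\,g_{\alpha(\emptyset)}(y)\le2/m$, where $y$ is the planted status vector at depth $d$.

## 7 DISCUSSION

**Look-ahead as the unit of cost.** The scheme of Theorem 5.1 spends its whole budget on about $\Lambda$ Bellman backups. Theorem 5.2 says that in the worst case the budget buys nothing more. This complements the effective horizon of Laidlaw et al. (2024), who find that RL tends to succeed where few backups are needed.

**Limitations and future work.** The leading constant is determined only in the regime of Corollary 5.3. A constant factor remains for $T=\ell^{O(1)}$, and a logarithmic factor for one-bit actions. Models are accessed by sampling, so programs that read exact log-probabilities are not covered. The lower bound treats the environment as a black box. The upper bound controls nature's moves in simulation and conditions on exponentially rare events. It shows that the lower bound is tight for perfect learners, and is not a practical algorithm.

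## A PROOFS

### A.1 Proofs for Section 4

**Proof of Proposition 4.3.** Complete the prompted state uniformly at random, reject unless the reward is $1$, and output the first new action. If a win is possible, the fitted model only proposes actions after which a win remains possible. ∎

**Proof of Proposition 4.4.** This is the usual potential argument for multiplicative updates. Write $V_j,Q_j$ for the values of $\pi_j^{\mathcal G}$, and fix a deterministic policy that always wins. Let $s$ be a state it can reach, and $a$ its action there. By induction, $V_j(s)>0$ and $\pi_j^{\mathcal G}(a|s)>0$ for all $j$. Hence
$$1\ge\pi_k^{\mathcal G}(a|s)=2^{-\ell}\prod_{j<k}\frac{Q_j(s,a)}{V_j(s)}.$$
Jensen's inequality gives $\log Q_j(s,a)\ge\mathbb E_\omega\log V_j(sa\omega)$. Take logarithms and sum in expectation along the winning policy. The sum telescopes to $-\sum_{j<k}\log V_j(\emptyset)\le T\ell$.

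Finally, $V_{j+1}\ge V_j$ at every state, by the return improvement lemma of Karwowski and Douglas (2025). So $-k\log V_k(\emptyset)\le T\ell$. ∎

### A.2 Proof of Theorem 5.1

*Sampling nature.* Let $\Omega$ consist of one list of $n$ independent uniform moves for each turn. If $n=m$, use the list of all moves instead. Let $\hat V,\hat Q$ be the optimal values, at all states, when nature draws its future moves from these lists.

Put $\Delta=\varepsilon/(6T^2)$. There are at most $m^{2T}$ pairs $(s,a)$. By Hoeffding's inequality, for all of them the list average of $V^*(sa\omega)$ is within $\Delta$ of $Q^*(s,a)$, except with probability $2m^{2T}e^{-2n\Delta^2}\le\varepsilon/(3T)$. (For $n=m$ the averages are exact.) Backward induction then gives $|\hat Q-Q^*|\le T\Delta$.

*Training.* Put $L=\lfloor\log S/\log n\rfloor$, $\kappa=\varepsilon/(3TK)$ and $p=(2m)^{-n^L}$. The prompt of $\Gamma_r$ is a pair $(\Omega,s)$, where $s$ has $(r-1)L+j$ turns remaining and $1\le j\le L$. The program does the following.

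1. For each sequence of fewer than $j$ list indices, draw a uniform action. This gives a strategy for $j$ turns, with at most $n^L$ actions.
2. At each of the $n^j\le S$ endpoints of the strategy, obtain a value from $\mu_{r-1}$, or from $\theta$ if $r=1$. Let $v$ be their average.
3. With probability $(\kappa p)^{(1-v)n^T}$, output the first action $a$ and the value $v$. Otherwise reject.

We claim that the answer of $\mu_r$ always satisfies $v\le\hat Q(s,a)$, and that $v=\hat V(s)$ with probability at least $1-\kappa$. The first statement follows by induction on $r$. So does the fact that $v$ is a multiple of $n^{-h}$ when $h$ turns remain.

For the second statement, the strategy is optimal with probability at least $m^{-n^L}$. By induction, all calls then return $\hat V$ with probability at least $2^{-n^L}$. Thus $v=\hat V(s)$ with probability at least $p$ before conditioning. Any smaller value is accepted at most $\kappa p$ times as often. Smaller values therefore have conditional probability at most $\kappa$.

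*Inference.* Draw a fresh $\Omega$. If at most $RL$ turns remain, take the action given by the appropriate model. If $RL+j$ turns remain with $j\ge1$, enumerate all $(mn)^j\le K$ continuations of $j$ turns. Obtain their values from $\mu_R$, or from $\theta$ if $RL=0$, and back these up.

Except with probability $K\kappa=\varepsilon/(3T)$, the chosen action maximises $\hat Q(s,\cdot)$. Hence
$$\mathbb E[V^*(s)-Q^*(s,a)]\le2T\Delta+\frac{2\varepsilon}{3T}=\frac{\varepsilon}{T}.$$
Summing over the turns gives $J^*-J\le\varepsilon$. Prompts and answers have length $O(Tn\ell)$. ∎

### A.3 Proofs for Section 6

We use two observations.

*The race.* Give each term of $f=\sum\lambda_\tau\tau$ an independent exponential clock of rate $\lambda_\tau$, and list the terms by increasing clock. If $f(x)>0$, the first term satisfied by $x$ is $\tau$ with probability $\lambda_\tau\tau(x)/f(x)$. The clock of the first satisfied term is exponential with rate $f(x)$.

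*Hidden actions.* Fix the statuses at some depth, and compute those below it from the top down. This reads $\alpha$ only at states of status $1$. Given $\xi$ and everything read, the correct actions at states of status $0$ are still independent and uniform.

**Proof of Lemma 6.3.** By the race, it is enough to fix a list of terms and bound the probability that $\rho$ is *bad*. This means that the first term $\tau$ satisfied by $\rho(y)$ exists and has active literals in more than $2w/c$ blocks.

Let $\rho$ be bad. Let $B$ be the set of roots of the blocks in which $\tau$ has an active literal and at most $c$ literals in total. At most $w/c$ blocks contain more than $c$ literals, so $k=|B|$ satisfies $w/c\le k\le w$. Let $I$ be the set of active literals of $\tau$ in these blocks. Then $|I|\le ck$.

The *row* $(s,a)$ is the set of states $sa\omega$. Let $\chi$ colour all rows red, green or blue, independently and uniformly. Call a term *admissible* if it has no literal in a green row and no negative literal in a red row. Also draw independent uniform actions $\alpha'(s)$ for $s\in B$. Call $(\chi,\alpha')$ *suitable* if:

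1. each row $(s,\alpha(s))$ with $s\in B$ and $y(s)=1$ is red;
2. every other row that contains a literal of $\tau$ is blue;
3. each row $(s,\alpha'(s))$ with $s\in B$ is green and contains no literal of $\tau$.

Since $c\le m/2$, this has probability at least $2^{-k}3^{-w-k}\ge18^{-w}$.

Given a suitable pair, form $\rho'$ from $\rho$ as follows. For each $s\in B$, replace $\alpha(s)$ by $\alpha'(s)$, and set $\xi=y(s)$ on the states of $I$ in that block. At most $ck$ bits of $\xi$ change, all from $0$ to $1$. So $\mathbb P(\rho)\le q^{-ck}\,\mathbb P(\rho')$.

We claim that $\tau$ is the first admissible term satisfied by $\rho'(y)$. It is satisfied, because none of its literals changes value. It is admissible, because the red rows that it meets consist of ones under $\rho(y)$.

Now let $\tau'$ be any admissible term satisfied by $\rho'(y)$. The vectors $\rho(y)$ and $\rho'(y)$ differ only in the rows of conditions 1 and 3. The term $\tau'$ avoids the latter. In the former it has only positive literals, and there $\rho(y)$ is all ones. So $\rho(y)$ satisfies $\tau'$, and $\tau'$ does not precede $\tau$. This proves the claim.

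Thus $(\rho',\chi)$ determines $\tau$. There are at most $2^w$ choices of $I$. Each determines $B$, the old correct actions and the old luck bits, and hence $\rho$ and $\alpha'$. Summing over bad $\rho$ and suitable pairs gives
$$18^{-w}\,\mathbb P(\text{bad})\le\sum\mathbb P(\rho)\,\mathbb P(\chi)\,m^{-k}\le2^w(q^cm)^{-w/c},$$
where we used $q^cm\ge1$ and $k\ge w/c$. Therefore $\mathbb P(\text{bad})\le(36/(qm^{1/c}))^w\le2^{-w}$. ∎

**Proof of Lemma 6.4.** *Patches.* A *patch* in a block is a set of active states that contains at most $c$ children of any one state. Its *patched assignment* is obtained by giving the root status $0$ and making the states of the patch lucky. An active leaf then has status $1$ exactly when it lies in or below the patch. The other leaves keep their constant values.

Every set $U$ of at most $t$ active leaves of a block lies in or below some patch. To see this, mark $U$, and then repeatedly mark any state with more than $c$ marked children. A marked state at height $i$ has at least $(c+1)^i$ leaves of $U$ below it, so the root is unmarked. The marked states with unmarked parents form the required patch.

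*The decision tree.* Call a block *open* once the status of its root has been queried. Call a term *viable* if it is satisfied by the true values in the open blocks together with some patched assignments in the others.

Every term satisfied by $\rho(y)$ is viable. In an unopened block whose root has status $0$, use the empty patch. If the root has status $1$, the term's active literals there are positive, and we use a patch that covers them.

The tree repeats the following step. If no term is viable, it reports that none is satisfied. Otherwise it takes the first viable term. If this term has no active literal in an unopened block, it is satisfied by $\rho(y)$ and is the answer. Otherwise the tree opens all unopened blocks that contain its active literals. This tree terminates and is correct. Call $\rho$ *bad* if it makes more than $t$ queries on some $y$.

*Encoding.* For each bad $\rho$, fix such a run. Suppose that step $j$ examines $\tau_j$ and opens the set of blocks $B_j$. Let $C_j$ be an inclusion-minimal union of patches that shows $\tau_j$ to be viable at this step.

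By minimality, no state of $C_j$ lies below another, and each lies on the path to a positive active literal of $\tau_j$. In particular, $C_j$ lies in the blocks $B_j$. In each block of $B_j$ that misses $C_j$, choose the leaf of one active literal of $\tau_j$ as a *witness*.

Call the states of the sets $C_j$ and the witnesses *named*, and let $M$ be their number. Every opened block contains a named state, so $M>t$.

Form $\rho'$ by making all states of all $C_j$ lucky. Then $\mathbb P(\rho)\le q^{-M}\mathbb P(\rho')$. Under $\rho'$, with all roots given status $0$, the parent of each named state has status $0$. The action leading to each named state is correct.

For each named state, in order of steps, the *advice* records:

- a literal of $\tau_j$ and a depth, which together identify the state;
- whether the state is a witness;
- the queried status of its root;
- whether it is the last named state of its step.

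There are at most $(8tL)^M$ advice strings of length $M$.

*Decoding.* The decoder receives $\rho'$ and the advice. At step $j$ it evaluates the open blocks with their restored data and recorded root statuses. It evaluates the other blocks under $\rho'$ with root status $0$. It then finds the first satisfied term.

This term is $\tau_j$. Earlier terms are not viable, and $\tau_j$ is satisfied because later patches lie in blocks where it has no active literal.

The decoder reads off the named states of the step. It checks that they are distinct, lie in unopened blocks, number at most $c$ per parent, and have parents of status $0$. It then checks that the actions leading to them are correct. Finally it resets $\xi$ to $0$ on $C_j$ and opens the blocks. On an encoded input all checks pass and $\rho$ is recovered, so the encoding is injective.

*Counting.* Fix an advice string of length $M$, and run the decoder on a random projection $\rho'$. First reveal $\xi$ and the top-down computation with all roots at $0$. Reveal the remaining correct actions of a block only when it is opened.

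At each step, the term and the named states are determined by what has been revealed. Suppose that the step names $M_j$ states and the first checks pass. The last check then involves at least $M_j/c$ hidden actions, so it passes with probability at most $m^{-M_j/c}$. All checks therefore pass with probability at most $m^{-M/c}$. Hence
$$\mathbb P(\text{bad})\le\sum_{M>t}\left(\frac{8tL}{q\,m^{1/c}}\right)^M\le\sum_{M>t}9^{-M}\le2^{-t}.\qquad∎$$

**Proof of Lemma 6.5.** Run the race for $f$, independently of $\rho$. Let $F$ be the event that the resulting list has no decision tree as in Lemma 6.4, and put $\beta=\mathbb P(F\mid\rho)$. Then $\mathbb E\beta\le2^{-t}$.

Let $X(y)$ be the clock of the first term satisfied by $\rho(y)$, or $0$ if there is none. With expectations over the clocks only, define
$$h(y)=\mathbb E[\mathbf 1_{F^c}X(y)],\qquad h^0(y)=\mathbb E\big[\mathbf 1_{F^c}\mathbf 1\{f(\rho(y))=0\}\big].$$
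Both are averages of non-negative decision trees of depth at most $t$, so both are conical juntas of degree at most $t$. Statement 2 is immediate.

If $\phi=f(\rho(y))>0$, then $\mathbb EX=1/\phi$ and $\mathbb EX^2=2/\phi^2$. By Cauchy–Schwarz,
$$0\le1/\phi-h(y)=\mathbb E[\mathbf 1_FX]\le\sqrt{2\beta}/\phi.$$
This gives statement 1. ∎

**Proof of Lemma 6.6.** Let $y^a$ be the status vector at depth $d$ when $\alpha(\emptyset)=a$. Let $y^\vee$ be the coordinatewise maximum of the $y^a$.

Fix $a$, and condition on $\xi$ and the top-down computation of $y^a$. Consider a state $u$ with $y^a(u)=0$. For $y^\vee(u)=1$ to hold, all $d-1$ actions after the first on the path to $u$ must be correct. If a non-initial ancestor of $u$ has status $1$, this contradicts $y^a(u)=0$. Otherwise these correct actions are all hidden, and the probability is at most $m^{-(d-1)}$.

Since $y^\vee\ge y^a$, a term satisfied by $y^a$ is satisfied by $y^\vee$ with probability at least $1-wm^{-(d-1)}\ge1/2$. Therefore
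$$\mathbb E\,g_{\alpha(\emptyset)}(y)=\frac1m\sum_a\mathbb E\,g_a(y^a)\le\frac2m\,\mathbb E\sum_ag_a(y^\vee)\le\frac2m.\qquad∎$$

### A.4 Proof of Theorem 5.2

*Parameters.* Draw the planted environment with $q=\varepsilon/(8T)$, and put
$$t=\lceil12N\rceil,\quad L_1=\left\lceil\frac{\log(2S)}{\log(c/2)}\right\rceil,\quad L_2=\left\lceil\frac{\log t}{\log(c/2)}\right\rceil,\quad\eta=\frac1{6K(2S)^R}.$$
Since $N\ge2$, we have $t\le13N$ and
$$m^{1/c}\ge N^{16}\ge7488N^3\ge72tT/q.\tag{2}$$
Also $(c+1)^{L_2}>t$. Let $d_r=T-r(L_1+L_2)$. By (1), $L_2\le T$ if $R\ge1$, and $m^{d_R-1}\ge4Kt$. So Lemmas 6.3 to 6.5 apply in each round.

Condition (1) also gives $R\le T$, $R\log(2S)\le T\ell$ and $\log K\le T\ell$. Hence $1/\eta\le6\cdot2^{2T\ell}$. Define $\eta_0=0$ and $\eta_r=2S\eta_{r-1}+3\eta$. Then $K\eta_R\le3K\eta(2S)^R=1/2$. We write $u\approx_\zeta v$ for $e^{-\zeta}v\le u\le e^\zeta v$.

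*Surrogates.* For each $r$ we construct functions $\tilde\mu_r(z|x)$ of the statuses at depth $d_r$, with three properties.

(a) Each is a conical junta of degree at most $2t$, determined by the projection from depth $d_r$ to depth $T$.

(b) For each $x$, the sum over all answers $z$, including $\bot$, is at most $1$ at every status vector.

(c) Unless one of the failure events defined below occurs, $\tilde\mu_r(z|x)\approx_{\eta_r}\mu_r(z|x)$ at the true statuses, for all $x$ and $z$.

Composing with further projections expresses a surrogate at a smaller depth and preserves these properties. A call to $\theta$ has exact surrogates of degree at most one, namely the status of the leaf and its negation.

The probability that a program outputs $z$ is a sum over transcripts of its calls. Each summand is a non-negative weight, independent of $\theta$, times the probabilities of the answers received. Suppose that the program makes at most $k$ calls, and substitute surrogates of accuracy $\zeta$. The result is a conical junta of degree at most $2kt$ and accuracy $k\zeta$. By (b) and induction on the number of calls, its sum over $z$ is at most $1$ everywhere.

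*One round.* Substitute the earlier surrogates into $\Gamma_r$. For each prompt $x$ and output $z$, this gives a conical junta $f_{x,z}$ at depth $d_{r-1}$, of degree at most $w_0=2St$.

For $i=1,\dots,L_1$, put $w_i=\max\{t,\lfloor2w_{i-1}/c\rfloor\}$. At step $i$, reveal the next one-level projection, delete the terms that have active literals in more than $w_i$ blocks, and compose with the projection. The result $f'_{x,z}$ has degree at most $w_{L_1}=t$.

At each step, the new projection is independent of the current junta and of the true statuses above it. By Lemma 6.3, the expected fraction of the value at the true statuses that is deleted is at most $2^{-t}$. Declare failure if, for some $(x,z)$, the total fraction deleted exceeds $\eta/2$. By Markov's inequality, this has probability at most $4^b\cdot2T2^{-t}/\eta$.

Now apply Lemma 6.5 to $f'_x=\sum_zf'_{x,z}$ and the next $L_2$ levels $\rho$. We obtain $h_x$, $h_x^0$ and $\beta_x$. Declare failure if $\beta_x>\eta^2/8$ for some $x$. This has probability at most $2^b\cdot8\cdot2^{-t}/\eta^2$. Define
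$$\tilde\mu_r(z|x)=(f'_{x,z}\circ\rho)\,h_x,\qquad\tilde\mu_r(\bot|x)=h_x^0.$$
Property (a) is clear, and (b) follows from the upper bounds in Lemma 6.5.

For (c), suppose that no failure has occurred. At the true statuses, $f'_{x,z}$ and $f'_x$ approximate the numerator and denominator of $\mu_r(z|x)$ with accuracy $S\eta_{r-1}+\eta$. In particular, $f'_x$ vanishes exactly when the denominator does. If it does not vanish, then $h_x\approx_\eta1/f'_x$ and $h_x^0=0$, which gives accuracy $\eta_r$. If it vanishes, then $h_x=0$ and $h_x^0\approx_\eta1$, as required.

Over all rounds, the probability of failure is at most
$$10T^24^b2^{-t}/\eta^2\le360T^2\,2^{2b+4T\ell-t}\le\varepsilon/4.$$
The last step uses $t\ge12N$, $2b+4T\ell\le3N$ and $\log(1440T^2/\varepsilon)\le8N$.

*Inference.* Substitute the surrogates into the inference program at the initial state. This gives conical juntas $g_a$ at depth $d_R$, of degree at most $2Kt$, with $\sum_ag_a\le1$. They are independent of the projection from depth $0$ to depth $d_R$.

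Unless there is a failure, the policy satisfies $\pi(a|\emptyset)\le e^{1/2}g_a\le2g_a$ at the true statuses. By Lemma 6.6,
$$\mathbb E\,\pi(\alpha(\emptyset)|\emptyset)\le\varepsilon/4+4/m\le\varepsilon/2.$$

*The cost of a wrong first action.* There are at most $m^{2T}$ rows. By Chernoff's bound, each contains more than $2qm$ lucky states with probability at most $e^{-qm/3}$. By (2) and $c\ge4$,
$$qm/3\ge24tTm^{3/4}\ge2T\ln m+\ln(4/\varepsilon).$$
So, except with probability $\varepsilon/4$, no row contains that many.

After a wrong first action, an agent can win only by entering a lucky state. When no row is too lucky, this has probability at most $2qT=\varepsilon/4$, whatever the agent does.

Adding these bounds, the return averaged over the planted environment is at most $\varepsilon$, even with optimal later actions. Some realisation therefore has return at most $\varepsilon$, and every realisation has $J^*=1$. ∎

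### A.5 Proofs for Section 5.1

**Proof of Corollary 5.3.** We have $n=\ell^{1+o(1)}$, so Theorem 5.1 needs context $\ell^{2+o(1)}\le b$. Also $N=\ell^{O(1)}$ and $c=\ell^{1-o(1)}$. Since $R\ge1$ and $\log S/\log\ell\to\infty$, the roundings and the terms in $\log N$ contribute $O(R)=o(\Lambda)$. The thresholds of both theorems are therefore $(1+o(1))\Lambda$. ∎

**Proof of Corollary 5.4.** The first statement is Theorem 5.1 with $n=2$.

For the second, put $g=\lceil64\log N\rceil$ and $T'=\lfloor T/(2g)\rfloor$. We may assume that $T'\ge1$. Embed an environment with $g$-bit actions and horizon $T'$ by spending $2g$ one-bit turns on each of its turns. In the first $g$ of these only the agent's bits count, and in the next $g$ only nature's bits count. This preserves optimal values, and a reward call remains one reward call.

The first $g$-bit action is generated by $g$ runs of the inference program, so it uses at most $gK$ calls. Since $bT'g/\varepsilon\le N$, Theorem 5.2 applies with $c\ge4$. It allows arbitrary later actions, so return above $\varepsilon$ forces
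$$T'<R\big(\log(26NS)+2\big)+\log(52NgK)/g+2.$$
Now use $T<2g(T'+1)$. ∎

**Proof of Corollary 5.5.** Let $\pi$ be $\delta$-coherent, and let $s$ be a state with $Z=\sum_aQ^\pi(s,a)^{1/\delta}>0$. Writing $H$ for entropy, Jensen's inequality gives
$$\log V^\pi(s)\ge\sum_a\pi(a|s)\log Q^\pi(s,a)=\delta\log Z-\delta H(\pi(\cdot|s))\ge\log\max_aQ^\pi(s,a)-\delta\ell.$$
So $V^\pi(s)\ge2^{-\delta\ell}\max_aQ^\pi(s,a)$, which is also true when $Z=0$. Backward induction gives $J(\pi)\ge2^{-\delta\ell T}J^*\ge J^*/2$. In the environment of Theorem 5.2, the two success probabilities therefore differ by at least $1/2-\varepsilon$. ∎

**Proof of Corollary 5.6.** If $J^*=1$, Proposition 4.4 gives $J(\pi_k^{\mathcal G})\ge1/2$, so the scheme has return at least $1/4$. Corollary 5.4 with $\varepsilon=1/8$ then gives $k\le O((R+1)\log^2k)$. ∎
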